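# Dynamic pricing under an unknown contextual random utility demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $K$ substitutable products over $T$ periods and sees only what each customer buys. Mean utilities and price sensitivities are unknown linear functions of adversarial features in $\mathbb R^d$. Existing guarantees for this problem assume the multinomial logit (MNL) model. We let the joint law of the utility shocks be unknown. If this law has smoothness $\beta>1$ in each coordinate, we obtain regret $\tilde O(T^{(\beta+1)/(2\beta+1)})$ for every fixed $K$. The exponent is optimal and equals that of the single-product problem. In particular, one policy has regret $O(T^{1/2+\gamma})$, for any prescribed $\gamma>0$, under MNL, nested logit and probit demand, without being told which model holds. When the shocks have unknown marginals and a smooth parametric copula, a class containing both MNL and independent shocks, we obtain the same exponent with a polynomial dependency on $K$.

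## 1. Introduction

Learning algorithms for multi-product pricing usually commit to a choice model in advance and estimate only its coefficients. If the model is wrong, they can settle on wrong prices and incur linear regret. Treating demand as an arbitrary smooth function avoids this risk, but gives a regret exponent that tends to one as products are added. We show that utility maximization supplies enough structure to avoid both problems.

**Problem formulation.** We start from the pricing model of Goyal and Perivier (2021). In period $t$, product $j$ has features $x_{t,j}$ and utility $x_{t,j}^\top\theta^*-x_{t,j}^\top\alpha^*p_{t,j}+\xi_{t,j}$ relative to the outside option. The MNL model corresponds to one particular law of the shock vector $\xi_t$. Here the seller knows neither $(\theta^*,\alpha^*)$ nor this law, and competes with a seller who knows both. The revenue function need not be concave or unimodal.

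**Literature review.** Under MNL demand, $\tilde O(\sqrt T)$ regret is due to Javanmard et al. (2020) for stochastic features and to Goyal and Perivier (2021) for adversarial ones. The latter authors ask for extensions to other choice models, such as nested logit. Erginbas et al. (2025) and Zhang et al. (2026) add assortment decisions, still under MNL. Xu and Wang (2024) treat feature-dependent sensitivities for one product with a known shock law.

Unknown shock laws have been studied extensively for a single product. Without features, the optimal exponent is $2/3$ in general (Kleinberg and Leighton 2003) and $(\beta+1)/(2\beta+1)$ for $\beta$-smooth demand (Wang et al. 2021). Contextual versions appear in Fan et al. (2024), Tullii et al. (2024), Wang and Chen (2025) and Xu and Wang (2026). Closest to our work, Gong et al. (2026) attain the exponent $(\beta+1)/(2\beta+1)$ for one product with contexts. Faster rates hold under additional shape or diversity conditions (Fan et al. 2026, Chai et al. 2026).

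For several products, general nonparametric methods have exponents that grow with $K$ (Besbes and Zeevi 2012). Smooth bandit optimization gives $T^{(\beta+K)/(2\beta+K)}$ (Liu et al. 2021). Without contexts, order $\epsilon^{-3}$ queries suffice to learn prices for independent valuations (Teng and Wang 2025), or a multivariate distribution function on a grid (Castiglioni et al. 2026). These results need no smoothness and lead to $T^{3/4}$ regret by exploring first. To our knowledge, the optimal exponent for contextual pricing of several products under an unknown smooth shock law has not been determined.

### 1.1 Our contributions

**Unknown dependence.** For every fixed $K$, the minimax exponent is $(\beta+1)/(2\beta+1)$ (Theorems 1 and 2). The policy handles adversarial features and feature-dependent sensitivities, and does not know how the shocks depend on each other. It covers nested logit even when the nests are unknown (Corollary 1).

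**Polynomial dependency on the number of products.** The logarithmic factor in Theorem 1 has a power proportional to $K$. For a smooth parametric copula with nonparametric marginals, Theorem 3 replaces it by a polynomial in $K$ and $\log T$.

We borrow several tools: uniformly random prices for estimating moments (Fan et al. 2024), their use only on unfamiliar contexts (Tullii et al. 2024), determinant doubling (Abbasi-Yadkori et al. 2011), and layered elimination (Auer 2002, Chu et al. 2011, Valko et al. 2013). Our frequency counts are of the hyperbolic-cross type (Dũng et al. 2018). Random price shocks appear in Nambiar et al. (2019) and Goyal and Perivier (2021), but we use them for smoothing rather than exploration. The new steps are the representations of demand in Lemmas 2, 3 and 6.

**Notations.** We write $[K]=\{1,\dots,K\}$, $\langle n\rangle=1+|n|$ and $\|x\|_H^2=x^\top Hx$. The coordinatewise product is $\circ$, and $\mathrm{TV}$ is total variation. We assume $T\ge3$. The relation $a\lesssim b$ hides a factor
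$$d^c\,(C\log(KT))^{cK}\ \text{ for Theorem 1},\qquad \big(C(K+d+m)\log T\big)^c\ \text{ for Theorem 3},$$
where $m$ is the number of copula parameters. The constants $c,C$ are as in those theorems and may change between occurrences. All hidden factors can be computed from quantities known to the seller.

## 2. Multi-product dynamic pricing

### 2.1 Model setting and preliminaries

Let $a_{t,j}=x_{t,j}^\top\theta^*$ and $b_{t,j}=x_{t,j}^\top\alpha^*$. Period $t$ proceeds as follows.

1. The seller sees $x_{t,1},\dots,x_{t,K}$ and posts $p_t\in(\mathbb R\cup\{+\infty\})^K$. An infinite price withholds the product.
2. Product $j$ has utility $a_{t,j}-b_{t,j}p_{t,j}+\xi_{t,j}$, and the outside option has utility $0$. The vectors $\xi_t$ are independent copies of a vector $\xi$.
3. The customer takes an option of largest utility, and the seller sees which one.

The constants $W,V\ge1$, $L>0$ and $\beta\ge1$ below are known.

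**Assumption 1.** The features are fixed before the first period and are otherwise arbitrary. They satisfy $\|x_{t,j}\|_2\le1$ and $b_{t,j}\ge L$, and $\|(\theta^*,\alpha^*)\|_2\le W$.

**Assumption 2.** Each $\xi_j$ has mean $0$, variance $1$ and a density bounded by $V$. For all $s\ge0$ and $\omega\in\mathbb R$,
$$\mathbb P(|\xi_j|>s)\le Ve^{-s/V},\qquad |\mathbb Ee^{\mathrm i\omega\xi_j}|\le V\langle\omega\rangle^{-\beta}.$$

**Assumption 3.** For all $\omega\in\mathbb R^K$, $\;|\mathbb Ee^{\mathrm i\omega^\top\xi}|\le\prod_jV\langle\omega_j\rangle^{-\beta}$.

For identically distributed shocks and features with an intercept, the moment conditions only fix the origin and unit of utility. Uniform and exponential shocks have $\beta=1$, Laplace shocks have $\beta=2$, and Gaussian and logistic shocks have every $\beta$. Fourier decay is somewhat more demanding than the Hölder condition used for one product, but Theorem 2 shows that the optimal exponent is the same.

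Assumption 3 allows strong dependence. It holds whenever $\xi$ is the sum of an arbitrary vector and an independent idiosyncratic vector whose coordinates are independent and have the decay above.

**Pricing policy and benchmark.** Prices enter the choice through the *thresholds* $z=b_t\circ p-a_t$. Demand and expected revenue are
$$q_i(z)=\mathbb P\big(\xi_i-z_i>0\text{ and }\xi_i-z_i>\xi_k-z_k\ \forall k\ne i\big),\qquad h_t(p)=\sum_{i:\,p_i<\infty}p_i\,q_i(b_t\circ p-a_t).$$
The regret of a non-anticipating policy is
$$R(T)=\sum_{t=1}^T\Big[\sup_{p\in[0,\infty]^K}h_t(p)-\mathbb E\,h_t(p_t)\Big].$$
Since willingness to pay can be negative, we allow the policy to experiment with negative prices. Their cost is included in the regret.

### 2.2 Dynamic pricing policy

Set
$$D_0=V\log(VKT^2),\qquad p_{\max}=(D_0+W)/L,\qquad D=D_0+Wp_{\max}+W+1,$$
so that $\mathbb P(\|\xi\|_\infty>D_0)\le T^{-2}$. Let $Z=[-W-1,\,Wp_{\max}+W+1]^K$. Let $\mathcal P$ be a regular grid of $[0,p_{\max}]^K$ with $\lceil Tp_{\max}\rceil+1$ points per axis. With $\bar\beta=\min(\beta,2)$, put
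$$\epsilon=T^{-\beta/(2\beta+1)},\qquad\sigma=\epsilon^{1/\bar\beta},\qquad\eta=(T\epsilon)^{-1/2}.$$
These are the target regret per period, the size of the price shocks, and the accuracy required of the estimates of $a_t,b_t$. When $\beta=1$, we fix $\gamma\in(0,1/3)$ and take $\eta=T^{-1/3-\gamma/2}$ instead. In all cases,
$$\sigma\le T^{-1/5},\qquad \eta\le T^{-1/4},\qquad\eta/\sigma=T^{-g}, \tag{1}$$
where $g=(\bar\beta-1)/(4\beta+2)>0$ if $\beta>1$, and $g=\gamma/2$ if $\beta=1$.

**Calibration periods.** The seller offers one product, with feature $x$, at a price $U$ uniform on $[-p_{\max},p_{\max}]$. With $y$ the purchase indicator, it records
$$Y=2p_{\max}\,(y-\mathbf 1\{U<0\})\,(1,\,2U)\in\mathbb R^2 .$$
This vector estimates the first two moments of the willingness to pay. For a candidate parameter, those moments are
$$\mathsf m(x;\theta,\alpha)=\Big(\frac{x^\top\theta}{x^\top\alpha},\ \frac{(x^\top\theta)^2+1}{(x^\top\alpha)^2}\Big).$$
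The estimator $(\hat\theta,\hat\alpha)$ minimizes
$$\sum_s\|Y_s-\mathsf m(x_s;\theta,\alpha)\|_2^2 \tag{2}$$
over a smallest $1/T$-net of the radius-$W$ ball, subject to $x_s^\top\alpha\ge L/2$ for all past calibration periods $s$. We write $\hat a_t,\hat b_t$ for the resulting estimates.

**Learning periods.** The seller selects $\bar p\in\mathcal P$ and posts $\bar p+\sigma N$, with $N$ a fresh standard Gaussian vector. It records the *score* $\bar p_i$ if product $i$ is bought, and $0$ if nothing is. The mean score is
$$\mu_t(\bar p)=\sum_i\bar p_i\,\mathbb E\,q_i\big(b_t\circ(\bar p+\sigma N)-a_t\big).$$
The selection uses a linear model of the following kind.

**Definition 1.** A *dictionary* is a finite family of real functions $\phi_\iota$ with positive bounds $A_\iota\ge\sup|\phi_\iota|$ such that
$$\sum_\iota A_\iota^{\tau}\le S\lesssim1,\qquad \tau=\frac1{\beta+1}.$$
It *represents* a function $u$ if there are $w_\iota\in[-1,1]$ with $\sup|u-\sum_\iota w_\iota\phi_\iota|\le\zeta\lesssim T^{-1/2}$.

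An *epoch* is a stretch of time during which $(\hat\theta,\hat\alpha)$ is frozen. Lemma 3 constructs, for each epoch, a known dictionary representing $(t,\bar p)\mapsto\mu_t(\bar p)$. Taking $S\ge1$, define
$$v_t(\bar p)=\big(A_\iota^{-\tau/2}\phi_\iota(t,\bar p)\big)_\iota,\qquad\lambda=p_{\max}\sqrt{\log(2|\mathcal P|T^3)}+\zeta\sqrt T+\sqrt S .$$

> **Algorithm 1.** Start with $H=\bar H=I_d$, $(\hat\theta,\hat\alpha)=0$ and empty sets $\Psi_1,\Psi_2,\dots$. Let $B$ be as in Lemma 1. In period $t$:
>
> 1. If $B\|x_{t,j}\|_{\bar H^{-1}}>\eta$ for some $j$, run a calibration period on the first such $j$ and add $x_{t,j}x_{t,j}^\top$ to $H$. If now $\det H>2\det\bar H$, start a new epoch: set $\bar H=H$, solve (2), and empty all $\Psi_\ell$.
> 2. Otherwise run a learning period. Set $\mathcal A_1=\mathcal P$. For $\ell=1,\dots,\lceil\log_2(1/\epsilon)\rceil$:
>    - Let $M=I+\sum_{s\in\Psi_\ell}v_sv_s^\top$ and $\hat\mu(\bar p)=v_t(\bar p)^\top M^{-1}\sum_{s\in\Psi_\ell}v_s\,\mathrm{score}_s$, where $v_s=v_s(\bar p_s)$.
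>    - If $\lambda\|v_t(\bar p)\|_{M^{-1}}>2^{-\ell}$ for some $\bar p\in\mathcal A_\ell$, select the first such $\bar p$, add $t$ to $\Psi_\ell$, and leave the loop.
>    - Otherwise let $\mathcal A_{\ell+1}=\{\bar p\in\mathcal A_\ell:\hat\mu(\bar p)\ge\max_{\mathcal A_\ell}\hat\mu-2(2^{-\ell}+\zeta)\}$.
>
>    If the loop ends without a selection, select any surviving point.

Outside calibration periods, the seller posts zero prices if some $\hat b_{t,j}<L/2$.

**Running time.** The policy searches a $K$-dimensional grid, so its running time is exponential in $K$. Our results concern regret only, and we have not optimized the degrees of the polynomial factors.

**Theorem 1.** *Under Assumptions 1–3 with $\beta>1$, there are constants $c=c(\beta)$ and $C=C(\beta,V,W,L)$ such that Algorithm 1 satisfies*
$$R(T)\le d^c\,(C\log(KT))^{cK}\;T^{\frac{\beta+1}{2\beta+1}}.$$
*For $\beta=1$ the bound holds with an extra factor $T^\gamma$, and $c,C$ also depend on $\gamma$.*

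**Corollary 1.** *Fix $K,d,W,L$ and $\gamma,\lambda_0>0$. Under Assumption 1, one policy has regret $O(T^{1/2+\gamma})$ for all of the following models:*

- *MNL;*
- *nested logit with unknown nests, unknown dissimilarity parameters in $[\lambda_0,1]$, and the outside option in its own nest;*
- *probit with unit variances and an unknown covariance matrix $\succeq\lambda_0I$.*

**Theorem 2.** *For each $\beta\ge1$ there are $V,W,L,c_0>0$ with the following property. For all $K\ge1$, $d\ge2$ and $T$, every policy has $R(T)\ge c_0T^{(\beta+1)/(2\beta+1)}$ on some instance with constant features and independent shocks satisfying Assumptions 1–3.*

### 2.3 High level ideas and sketch of the proof

In a linear bandit, model error can be amplified by the square root of the dimension (Lattimore et al. 2020). This is why Definition 1 asks for accuracy $T^{-1/2}$, which is much finer than $\epsilon$. Calibrating to that accuracy would use up the whole horizon. We calibrate only to accuracy $\eta$ and treat the remaining error as part of the unknown coefficients.

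**Lemma 1.** *For a suitable $B\lesssim1$, there are $\lesssim\eta^{-2}$ calibration periods and $\lesssim1$ epochs, and their timing depends only on the features. With probability at least $1-1/T$, in every epoch the vector*
$$\Delta=B^{-1}\big(\bar H^{1/2}(\theta^*-\hat\theta),\ \bar H^{1/2}(\alpha^*-\hat\alpha)\big)$$
*has Euclidean norm at most $1$.*

The number of products leaves the exponent in the next step.

**Lemma 2.** *Under Assumptions 2 and 3, each $q_i$ is represented on $Z$ by a known dictionary.*

To see why, condition on the utility of the chosen product $i$ and expand in Fourier series. Each competitor $k$ enters through a distribution function and contributes a factor $\langle n_k\rangle^{-\beta-1}$ at frequency $n_k$. Product $i$ enters through a density and contributes only $\langle n_i\rangle^{-\beta}$.

Integrating over the winning utility restores the missing factor, but at a shifted frequency, because oscillations of different products can cancel. The shift is harmless. Since $\beta\tau+\tau=1$, the weighted arithmetic–geometric mean inequality gives, for every integer $n'$,
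$$\sum_{|n|\le T}\big(\langle n\rangle^{-\beta}\langle n+n'\rangle^{-1}\big)^\tau\le\sum_{|n|\le T}\big(\langle n\rangle^{-1}+\langle n+n'\rangle^{-1}\big)=O(\log T). \tag{3}$$

The seller cannot evaluate this dictionary at the true thresholds, which are unknown. Nor is demand smooth enough for a Taylor expansion of arbitrary order in the calibration error. The price shocks let us expand the Gaussian *law of the thresholds* instead.

**Lemma 3.** *Suppose each $q_i$ is represented on $Z$ by a known dictionary, and the event of Lemma 1 holds. Then on the learning periods of each epoch, a known dictionary represents $(t,\bar p)\mapsto\mu_t(\bar p)$.*

Finally, any dictionary has effective dimension $\lesssim T^{1/(2\beta+1)}$, as for a smooth function of one variable.

**Lemma 4.** *Suppose a dictionary, fixed independently of the scores, represents $\mu$ on an epoch. Summing over the learning periods of that epoch,*
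$$\mathbb E\sum_t\big[\max_{\mathcal P}\mu_t-\mu_t(\bar p_t)\big]\lesssim T\epsilon.$$

## 3. Improved dependency on the number of products

### 3.1 Problem formulation

Let $F_j$ be the distribution function of $\xi_j$, and write $F(z)=(F_j(z_j))_j$. We replace Assumption 3 by a semiparametric copula model in the sense of Genest et al. (1995).

**Assumption 4.** We have $\mathbb P(\xi\le z)=\mathcal C_{\rho^*}(F(z))$, where $(\mathcal C_\rho)_{\rho\in\Theta}$ is a known family of copulas, $\Theta\subset\mathbb R^m$ is compact and convex, and $\rho^*$ is unknown. Moreover:

1. For a known $\kappa\in[0,1)$, all $F_j(-W-1)\ge\kappa$. On $[\kappa,1]^K\times\Theta$, the partial derivatives of $(u,\rho)\mapsto\mathcal C_\rho(u)$ up to order four are continuous and bounded by $V$.
2. There are known points $u^1,\dots,u^m\in[0,1]^K$ such that $\|\rho-\rho'\|_\infty\le V\max_l|\mathcal C_\rho(u^l)-\mathcal C_{\rho'}(u^l)|$ on $\Theta$.

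Independent shocks correspond to $\mathcal C(u)=\prod_ju_j$, with $m=0$ and $\kappa=0$. The MNL model has logistic marginals and copula $(1+\sum_j(u_j^{-1}-1))^{-1}$, whose derivative bounds depend only on $\kappa>0$. In both cases the marginals may be replaced by any unknown laws meeting the assumptions.

### 3.2 Dynamic pricing policy

Let $\delta=T^{-1/6}$. *Aiming at* a threshold $z_j$ means posting the price $(z_j+\hat a_{t,j})/\hat b_{t,j}$.

> **Algorithm 2.** Run Algorithm 1, but use the first non-calibration periods for the following pilot.
>
> 1. For each $j$ and each $z$ in a $\delta$-grid of $[-D,D]$, offer $j$ alone for $\lceil\delta^{-2}\rceil$ periods, aiming at $z$. Consider the laws satisfying Assumption 2 and $F_j(-W-1)\ge\kappa$. Choose $\hat F_j$ among them to minimize, up to $\delta$, the largest deviation from the no-purchase frequencies.
> 2. For each $l\le m$, aim for $\lceil\delta^{-2}\rceil$ periods at a point $z\in[-D,D]^K$ with $\|\hat F(z)-u^l\|_\infty\le\delta$. Choose $\hat\rho\in\Theta$ to minimize the largest deviation of $\mathcal C_\rho(u^l)$ from the no-purchase frequencies.
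>
> The learning periods then use the dictionary of Lemma 6 in place of that of Lemma 2.

**Theorem 3.** *Under Assumptions 1, 2 and 4 with $\beta>1$, there are constants $c=c(\beta)$ and $C=C(\beta,V,W,L)$ such that Algorithm 2 satisfies*
$$R(T)\le\big(C(K+d+m)\log T\big)^c\;T^{\frac{\beta+1}{2\beta+1}}.$$
*For $\beta=1$ the bound holds with an extra factor $T^\gamma$, and $c,C$ also depend on $\gamma$.*

By Theorem 2, the exponent is optimal already for independent shocks.

### 3.3 High level ideas and sketch of the proof

Lemma 2 pays for interactions among all $K$ shocks. After a crude pilot, interactions of high order among the *estimation errors* become negligible.

**Lemma 5.** *The pilot lasts $\lesssim\sqrt T$ periods. On the event of Lemma 1, with probability at least $1-1/T$,*
$$\max_j\|\hat F_j-F_j\|_\infty+\|\hat\rho-\rho^*\|_\infty\lesssim\delta.$$

**Lemma 6.** *On the event of Lemma 5, each $q_i$ is represented on $Z$ by a dictionary computed from $(\hat F,\hat\rho)$.*

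Since $\delta^3=T^{-1/2}$, it suffices to expand the copula derivative to second order around the pilot. This leaves polynomially many terms, each involving at most three unknown functions of one variable. We give each product of their Fourier coefficients its own linear parameter. Inequality (3) shows that this costs only logarithmic factors.

## 4. Conclusion

Under a smooth random utility model, pricing many substitutes has the same minimax exponent as pricing one product, even when the shock law is unknown. Under a parametric copula, the number of products costs only a polynomial factor.

Several questions remain. Our analysis uses known smoothness, features fixed in advance, shocks of equal variance and occasional negative prices. It also loses $T^\gamma$ at $\beta=1$. We do not know whether the results extend to the full Hölder class, or whether a polynomial dependency on $K$ is possible without a copula model.

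## Appendix A. Regularity properties

This appendix uses Assumptions 1 and 2 together with either Assumption 3 or Assumption 4, with the corresponding meaning of $\lesssim$.

Under Assumption 4, on $[-W-1,\infty)^K$ the function $\partial_i\mathcal C_{\rho^*}(F(y))$ is a continuous version of $\mathbb P(\xi_k\le y_k\ \forall k\neq i\mid\xi_i=y_i)$. Hence, for $z\in Z$,
$$q_i(z)=\int_0^\infty\partial_i\mathcal C_{\rho^*}\big(F(z+s\mathbf 1)\big)\,dF_i(z_i+s). \tag{4}$$

**Lemma 7.** *Whenever all arguments lie in $Z$,*
$$|q_i(z+y)-q_i(z)|\lesssim\|y\|_\infty,\qquad|q_i(z+y)+q_i(z-y)-2q_i(z)|\lesssim\|y\|_\infty^{\bar\beta}+1/T.$$

*Proof.* The second bound follows from the first if $\beta=1$ or $\|y\|_\infty<1/T$. In the remaining cases we use
$$\int_{\mathbb R}\langle\omega\rangle^{-\beta}\min(1,|\omega|s)\,d\omega\lesssim s^{\bar\beta-1}\qquad(\beta>1,\ s\ge1/T). \tag{5}$$

*Under Assumption 3.* The choice changes between $z$ and $z+y$ only if some $\xi_j$ or $\xi_j-\xi_k$ falls in a given interval of length at most $2\|y\|_\infty$. These variables have densities $\lesssim1$, the differences by Fourier inversion. This proves the first bound.

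For $\beta>1$, Fourier inversion and (5) show that the joint density $f$ satisfies $|f(\cdot+y)-f|\lesssim\|y\|_\infty^{\bar\beta-1}$. Let $Q=\{u\in[-2D,2D]^K:u_i>0,\ u_i>u_k\ \forall k\ne i\}$. On $Z$, $q_i(z)$ is within $T^{-2}$ of $\int_Qf(z+u)\,du$. The second difference of this integral equals
$$\int\big(\mathbf 1_Q(u)-\mathbf 1_Q(u+y)\big)\big(f(z+u+y)-f(z+u)\big)\,du.$$
The first factor has $L^1$ norm $\lesssim\|y\|_\infty$, which proves the second bound.

*Under Assumption 4.* Rewrite (4) as $q_i(z)=\int_{z_i}^\infty J(s,z)\,dF_i(s)$, where
$$J(s,z)=\partial_i\mathcal C_{\rho^*}\big(F(z+(s-z_i)\mathbf 1)\big).$$
The function $J$ is bounded by $1$ and has Lipschitz constant $\lesssim1$, which gives the first bound.

For $\beta>1$, (5) shows that each density $f_j$ changes by $\lesssim s^{\bar\beta-1}$ over distances at most $s$, for $s\ge1/T$. The bounded function $\nabla_zJ$ has the same property, and so does
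$$\nabla q_i(z)=\int_{z_i}^\infty\nabla_zJ(s,z)\,dF_i(s)-J(z_i,z)f_i(z_i)\,\mathbf e_i,$$
where $\mathbf e_i$ is the $i$th basis vector. The second bound follows. ∎

**Lemma 8.** *For every $\bar p\in\mathcal P$,*
$$\sup_{p\in[0,\infty]^K}h_t(p)-\mathbb E\,h_t(\bar p+\sigma N)\lesssim\epsilon+\max_{\mathcal P}\mu_t-\mu_t(\bar p).$$

*Proof.* Capping prices at $p_{\max}$ changes the payment only if $\|\xi\|_\infty\ge D_0$. A customer never pays more than $(W+\|\xi\|_\infty)/L$, so by Cauchy–Schwarz capping loses $\lesssim1/T$. By Lemma 7, rounding to $\mathcal P$ also loses $\lesssim1/T$.

Fix $\bar p\in\mathcal P$, and put $z=b_t\circ\bar p-a_t$ and $y=\sigma b_t\circ N$. For every fixed $k$ we have $\mathbb E\|y\|_\infty^k\lesssim\sigma^k$. Markov's inequality with $k=10$, together with (1), gives
$$\mathbb P(z+y\notin Z\text{ or }z-y\notin Z)\le\mathbb P(\|y\|_\infty>1)\lesssim T^{-2}. \tag{6}$$
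Since $y$ is symmetric, Lemma 7 yields $|\mu_t(\bar p)-h_t(\bar p)|\lesssim\sigma^{\bar\beta}=\epsilon$. Also,
$$\big|\mathbb E\,h_t(\bar p+\sigma N)-\mu_t(\bar p)\big|=\sigma\Big|\sum_i\mathbb E\big[N_i\,(q_i(z+y)-q_i(z))\big]\Big|\lesssim\sigma^2\le\epsilon.$$
Combining these estimates proves the lemma. ∎

## Appendix B. Dynamic pricing technical proofs

Under both algorithms, the expected regret of any period is $\lesssim1$, whatever the history. The theorems are therefore immediate when $T\lesssim1$. By (1), we may assume in all lemmas that $1/T$ and $\eta$ are at most $L/2$, and that
$$4(1+p_{\max})\,\eta/(L\sigma)\le1. \tag{7}$$
The proofs of Lemmas 1, 3 and 4 do not use Assumption 3 and lose only polynomial factors. They hold under both meanings of $\lesssim$.

### B.1 Proof of Theorem 1

By Lemma 1, the calibration periods cost $\lesssim\eta^{-2}$ and the failure event costs $\lesssim1$.

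The timing and prices of calibration periods do not depend on the outcomes of learning periods. We may therefore condition on all calibration data without changing the law of the shocks in learning periods. This fixes the dictionary of every epoch.

On the event of Lemma 1, Lemmas 2 and 3 verify the hypothesis of Lemma 4. By Lemmas 4 and 8, each of the $\lesssim1$ epochs costs $\lesssim T\epsilon$. Thus $R(T)\lesssim\eta^{-2}+T\epsilon$. Finally, $T\epsilon=T^{(\beta+1)/(2\beta+1)}$, and $\eta^{-2}$ equals $T\epsilon$ for $\beta>1$ and $T^{2/3+\gamma}$ for $\beta=1$. ∎

**Proof of Corollary 1.** A nested logit shock is the sum of a nest-level variable and an idiosyncratic Gumbel variable multiplied by the dissimilarity parameter, with all components independent (Cardell 1997). Subtracting the outside shock gives logistic marginals, which we rescale to unit variance.

The Gumbel characteristic function decays exponentially. Hence Assumptions 2 and 3 hold for every $\beta$, with $V$ depending only on $\beta$ and $\lambda_0$. MNL is a special case. For probit, the characteristic function is bounded by $\prod_je^{-\lambda_0\omega_j^2/2}$. Apply Theorem 1 with $\beta>1$ such that $1/(4\beta+2)<\gamma$. ∎

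### B.2 Proofs of the main lemmas

**Proof of Lemma 1.** The matrices $H$ and $\bar H$ depend only on the features. Since $\det H\le(1+T)^d$, there are at most $1+d\log_2(1+T)$ epochs.

At the start of each period, $\bar H\preceq H$ and $\det H\le2\det\bar H$, so $H\preceq2\bar H$. Each calibration period therefore multiplies $\det H$ by at least $1+\eta^2/(2B^2)$. For $B\ge1$, their number is at most $4dB^2\eta^{-2}\log(1+T)$.

Let $w=(a+\xi_j)/b$ be the willingness to pay in a calibration period, and let $\bar w$ be its projection on $[-p_{\max},p_{\max}]$. Integrating over $U$ gives $\mathbb E[Y\mid w]=(\bar w,\bar w^2)$. Since $\mathbb P(w\ne\bar w)\le T^{-2}$ and $\mathbb Ew^4\lesssim1$, we get $\|\mathbb EY-\mathsf m(x;\theta^*,\alpha^*)\|_2\lesssim1/T$.

Fix a time at which (2) is solved. For each feasible net point $\vartheta$, stack the vectors $\mathsf m(x_s;\vartheta)-\mathbb EY_s$ into a deterministic vector $u_\vartheta$. Stack the independent bounded errors $Y_s-\mathbb EY_s$ into $e$. The net has log-cardinality $\lesssim1$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ we have $|e^\top u_\vartheta|\lesssim\|u_\vartheta\|_2$ for all such times and points.

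The net point $\vartheta^\circ$ nearest to the truth is feasible and has $\|u_{\vartheta^\circ}\|_2\lesssim1$. The minimizer $\hat\vartheta$ satisfies
$$\|u_{\hat\vartheta}\|_2^2-2e^\top u_{\hat\vartheta}\le\|u_{\vartheta^\circ}\|_2^2-2e^\top u_{\vartheta^\circ},$$
so $\|u_{\hat\vartheta}\|_2\lesssim1$.

The moments determine $b=(\mathsf m_2-\mathsf m_1^2)^{-1/2}$ and $a=\mathsf m_1b$. This inverse map is Lipschitz on the image of $\{|a|\le W,\ L/2\le b\le W\}$. Hence
$$\|\theta^*-\hat\theta\|_{\bar H}^2+\|\alpha^*-\hat\alpha\|_{\bar H}^2\lesssim1,$$
which also holds in the first epoch. The bound does not depend on which periods were used for calibration, and we take $B^2\ge1$ to be its value. ∎

**Proof of Lemma 2.** Complex functions and coefficients may be used in a dictionary, because separating real and imaginary parts at most doubles $S$. Let $e_n(y)=\exp(\mathrm i\pi ny/(4D))$. Integration by parts gives, for $\psi$ of bounded variation on $[0,D]$,
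$$\Big|\int_0^D\psi(s)e_n(s)\,ds\Big|\lesssim\frac{\|\psi\|_\infty+\mathrm{TV}(\psi)}{\langle n\rangle}. \tag{8}$$

For $z\in Z$, define
$$Q(z)=\{y:\ z_i\le y_i\le z_i+D,\ \ -D\le y_k\le z_k+y_i-z_i\ \ \forall k\ne i\}\subset[-D,2D]^K.$$
When $\|\xi\|_\infty\le D_0$, product $i$ is chosen exactly if $\xi\in Q(z)$, up to a null set. So $q_i(z)$ is within $T^{-2}$ of the integral over $Q(z)$ of the density of $\xi$ modulo $8D$.

By Assumption 3, this periodic density has Fourier coefficients $|c_n|\lesssim\prod_k\langle n_k\rangle^{-\beta}$, for $n\in\mathbb Z^K$. By Parseval's identity, discarding the terms with $\|n\|_\infty>T$ causes an $L^2$ error $\lesssim T^{1/2-\beta}$. Thus, up to an error $\lesssim T^{-1/2}$,
$$q_i(z)=\sum_{\|n\|_\infty\le T}c_nI_n(z),\qquad I_n(z)=\int_0^De_{n_i}(z_i+s)\prod_{k\ne i}\Big(\int_{-D}^{z_k+s}e_{n_k}(y)\,dy\Big)ds.$$

If $n_k\neq0$, the inner integral equals $\frac{4D}{\mathrm i\pi n_k}\big(e_{n_k}(z_k+s)-e_{n_k}(-D)\big)$. If $n_k=0$, it is increasing in $s$ with values in $[0,3D]$. Expanding the product and applying (8) gives
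$$|I_n(z)|\lesssim\prod_{k\ne i}\langle n_k\rangle^{-1}\sum_{J\subseteq[K]\setminus\{i\}}\Big\langle n_i+\sum_{k\in J}n_k\Big\rangle^{-1}.$$
Let $\phi_n$ be $I_n$ multiplied by the known bound on $|c_n|$. The remaining coefficient has modulus at most $1$, and we may take
$$A_n\lesssim\prod_{k\ne i}\langle n_k\rangle^{-\beta-1}\sum_J\langle n_i\rangle^{-\beta}\Big\langle n_i+\sum_{k\in J}n_k\Big\rangle^{-1}.$$
To bound $\sum_nA_n^\tau$, use subadditivity of $x\mapsto x^\tau$ on the sum over $J$, and sum over $n_i$ by (3). Each other coordinate contributes $\sum_{|n_k|\le T}\langle n_k\rangle^{-1}=O(\log T)$. Hence $\sum_nA_n^\tau\lesssim1$. ∎

**Proof of Lemma 3.** Fix a learning period and $\bar p$, and drop the index $t$. Each of $a_j-\hat a_j$ and $b_j-\hat b_j$ is the inner product of one half of $\Delta$ with the known vector $B\bar H^{-1/2}x_j$. This vector has norm at most $\eta$. In particular, $\hat b_j\ge L/2$.

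The true thresholds can be written as $\hat b\circ\bar p-\hat a+\sigma\hat b\circ y$. The $y_j$ are independent Gaussian variables with means $m_j$ and standard deviations $1+s_j$, where
$$m_j=\frac{(b_j-\hat b_j)\bar p_j-(a_j-\hat a_j)}{\sigma\hat b_j},\qquad s_j=\frac{b_j-\hat b_j}{\hat b_j}.$$
These are known linear forms in $\Delta$. Their norms are $\lesssim T^{-g}$, and are at most $1/2$ by (7).

Let $r=\lceil1/(2g)\rceil$, and view the density of $y$ as a function of the $2K$ parameters $m_j,s_j\in[-1/2,1/2]$. A partial derivative of order at most $r+1$ affects at most $r+1$ of its factors, and the other factors integrate to one. Its $L^1$ norm is therefore bounded by a constant depending only on $r$. The Taylor polynomial of degree $r$ at zero thus has $L^1$ error $\lesssim T^{-g(r+1)}\le T^{-1/2}$.

Now substitute the linear forms. The density of the thresholds becomes
$$\sum_{|\nu|\le r}\Delta^\nu\,\pi_{\nu,t,\bar p}(z)$$
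up to an $L^1$ error $\lesssim T^{-1/2}$. Here $\nu$ ranges over at most $(2d+1)^r$ multi-indices, and the functions $\pi_{\nu,t,\bar p}$ are known and have $L^1$ norm $\lesssim1$.

Insert this expression into the definition of $\mu_t$, restricting the integrals to $Z$ by (6). Then replace each $q_i$ by its representation $\sum_\iota w_{i,\iota}\phi_{i,\iota}$. Up to an error $\lesssim T^{-1/2}$,
$$\mu_t(\bar p)=\sum_{i,\iota,\nu}\big(w_{i,\iota}\Delta^\nu\big)\cdot\bar p_i\int_Z\phi_{i,\iota}(z)\,\pi_{\nu,t,\bar p}(z)\,dz .$$
The coefficients $w_{i,\iota}\Delta^\nu$ lie in $[-1,1]$ and are constant during the epoch. The functions multiplying them are known in period $t$ and are $\lesssim A_{i,\iota}$ in absolute value. They therefore form a dictionary. ∎

**Proof of Lemma 4.** Let $\tilde w=(A_\iota^{\tau/2}w_\iota)_\iota$. Then $\|\tilde w\|_2^2\le S$ and $|\mu_t(\bar p)-\tilde w^\top v_t(\bar p)|\le\zeta$.

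Draw in advance an independent score for each triple $(t,\bar p,\ell)$, and use it when $\bar p$ is selected at level $\ell$ in period $t$. This leaves the law of the selections unchanged. The set $\Psi_\ell$ and its selected points depend only on scores of lower levels. Conditionally on those scores, the scores in $\Psi_\ell$ are independent.

For $v=v_t(\bar p)$, write $\hat\mu(\bar p)=\sum_sc_s\,\mathrm{score}_s$ with $c_s=v^\top M^{-1}v_s$. Then $\sum_sc_s^2\le\|v\|_{M^{-1}}^2$, and
$$\hat\mu(\bar p)-\tilde w^\top v=\sum_sc_s\big(\mathrm{score}_s-\mu_s(\bar p_s)\big)+\sum_sc_s\big(\mu_s(\bar p_s)-\tilde w^\top v_s\big)-v^\top M^{-1}\tilde w.$$
Apply Hoeffding's inequality to the first term and Cauchy–Schwarz to the other two. With probability at least $1-1/T$, for all $t,\ell,\bar p$,
$$|\hat\mu(\bar p)-\mu_t(\bar p)|\le\lambda\|v\|_{M^{-1}}+\zeta.$$
On this event a maximizer of $\mu_t$ is never eliminated, and every point of $\mathcal A_{\ell+1}$ is within $4(2^{-\ell}+\zeta)$ of the maximum. Points of $\mathcal A_1$ are within $p_{\max}$ of it.

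We next bound $|\Psi_\ell|$. Use Hadamard's inequality and the bound $\log(1+x)\le(2\beta+1)x^{1/(2\beta+1)}$. Since $(2-\tau)/(2\beta+1)=\tau$,
$$\log\det M\le\sum_\iota\log\big(1+TA_\iota^{2-\tau}\big)\le(2\beta+1)\,S\,T^{1/(2\beta+1)}.$$
Each addition to $\Psi_\ell$ multiplies $\det M$ by at least $1+4^{-\ell}\lambda^{-2}$, and $\lambda\lesssim1$. Hence $|\Psi_\ell|\lesssim4^\ell T^{1/(2\beta+1)}$.

The failure event costs at most $p_{\max}$, and $\zeta\lesssim\epsilon$. The expected sum of the gaps is therefore
$$\lesssim T\epsilon+\sum_{\ell\le\lceil\log_2(1/\epsilon)\rceil}2^{\ell}\,T^{1/(2\beta+1)}\lesssim T\epsilon+T^{1/(2\beta+1)}/\epsilon=2T\epsilon.\qquad∎$$

## Appendix C. Copula model technical proofs

### C.1 Proof of Theorem 3

The pilot has a deterministic schedule and uses no data from learning periods. By Lemma 5 it costs $\lesssim\sqrt T\le T\epsilon$, and its failure event costs $\lesssim1$. Condition on the calibration and pilot data, and repeat the argument of Section B.1 with Lemma 6 in place of Lemma 2. Every hidden factor is now polynomial. ∎

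### C.2 Proofs of the main lemmas

**Proof of Lemma 5.** There are $\lesssim\delta^{-1}$ targets, each used $\lceil\delta^{-2}\rceil$ times, so the pilot lasts $\lesssim\delta^{-3}=\sqrt T$ periods. When the seller aims at $z_j\in[-D,D]$, the true threshold differs from $z_j$ by $\lesssim\eta\le\delta$.

Each $F_j$ is $V$-Lipschitz. By Hoeffding's inequality, with probability at least $1-1/(2T)$, all frequencies in Step 1 are within $\lesssim\delta$ of the corresponding values of $F_j$. Since $F_j$ is a candidate in the fit, $|\hat F_j-F_j|\lesssim\delta$ on the grid. The density and tail bounds extend this to $\mathbb R$.

A copula is $1$-Lipschitz in each coordinate. The no-purchase probabilities in Step 2 are thus within $\lesssim\delta$ of $\mathcal C_{\rho^*}(u^l)$. The same holds for the frequencies with probability at least $1-1/(2T)$. The second part of Assumption 4 concludes the proof. ∎

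**Proof of Lemma 6.** Let $G_j=F_j-\hat F_j$. Stopping the integral (4) at $s=D$ changes it by at most $T^{-2}$.

Expand $\partial_i\mathcal C_{\rho^*}(F(z+s\mathbf 1))$ to second order around $(\hat F(z+s\mathbf 1),\hat\rho)$. Both points lie in the convex set $[\kappa,1]^K\times\Theta$, so the remainder is $\lesssim\delta^3=T^{-1/2}$. Also write $dF_i=d\hat F_i+dG_i$. Up to these errors, $q_i(z)$ is a sum of $O((K+m)^2)$ terms
$$(\rho^*-\hat\rho)^\nu\int_0^D\psi_z(s)\prod_{l=1}^kG_{j_l}(z_{j_l}+s)\;dE(z_i+s),\qquad k+|\nu|\le2,\quad E\in\{\hat F_i,G_i\}. \tag{9}$$
Up to a Taylor coefficient, $\psi_z(s)$ is a partial derivative of $\mathcal C$ of order at most three, evaluated at $(\hat F(z+s\mathbf 1),\hat\rho)$. It is known and bounded by $V$. Because each $\hat F_j$ is monotone, $\mathrm{TV}(\psi_z)\le KV$.

Next, periodize $G_j$ with period $8D$. By the tail bounds, this changes it on $[-D,2D]$ by $\lesssim T^{-2}$, both uniformly and in total variation. Both $F_j$ and $\hat F_j$ satisfy Assumption 2. Hence the Fourier coefficients of the periodized function obey $|g_{j,n}|\lesssim\langle n\rangle^{-\beta-1}$, with $g_{j,0}=0$ because the means agree.

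Truncating the series to $|n|\le T$ causes a uniform error $\lesssim T^{-\beta}$. By Parseval's identity for the derivative, the error in total variation is $\lesssim T^{1/2-\beta}$. Replacing every $G_j$ in (9) by $\sum_{|n|\le T}g_{j,n}e_n$ therefore costs $\lesssim T^{-1/2}$.

Multiply out the series. Each resulting term is a known function of $z$ times an unknown constant, namely $(\rho^*-\hat\rho)^\nu$ times a product of Fourier coefficients. Move the known bound on this constant into the function, so that the remaining coefficient has modulus at most $1$. The resulting functions have the following bounds.

- If $E=\hat F_i$, we integrate against a measure of mass at most one, so
$$A\lesssim\prod_{l=1}^k\langle n_l\rangle^{-\beta-1}.$$
- If $E=G_i$, let $n_0$ be its frequency. Differentiation contributes a factor $\lesssim|n_0|$, and (8) gives
$$A\lesssim\prod_{l=1}^k\langle n_l\rangle^{-\beta-1}\cdot\langle n_0\rangle^{-\beta}\,\langle n_0+n_1+\dots+n_k\rangle^{-1}.$$

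By (3), the $\tau$-th powers of these right-hand sides sum to $O(\log^3T)$ for each term of (9). There are polynomially many such terms, so the functions form a dictionary. ∎

## Appendix D. Proof of Theorem 2

We use the flat-revenue construction of Kleinberg and Leighton (2003) and Wang et al. (2021), and check that it fits our assumptions.

**One product.** Fix an infinitely differentiable survival function $S_0$ of a law on $[0,4]$ such that $pS_0(p)\le1$ everywhere, with equality on $[2,3]$. On that interval, $S_0\in[1/3,1/2]$ and the density is at least $1/9$.

Let $\chi$ be the second derivative of a smooth bump supported in $(0,1)$, scaled so that $\max\chi=1$. For an integer $n\ge4$ and $k\in[n]$, put
$$S_k(p)=S_0(p)+c_1n^{-\beta}\chi\big(n(p-2)-k+1\big).$$
For a small constant $c_1$, each $S_k$ is a survival function with bounded density, and $S_k\in[1/4,3/4]$ on $[2,3]$. It differs from $S_0$ only on the $k$th of $n$ equal subintervals of $[2,3]$.

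Since $\int\chi(y)\,dy=\int y\chi(y)\,dy=0$, all these laws have the same mean $\bar m$ and standard deviation $\bar s$. The perturbation changes the characteristic function by at most
$$c_1n^{-\beta}\Big|\int\chi'(y)e^{\mathrm i\omega y/n}dy\Big|=O\big((n+|\omega|)^{-\beta}\big)=O\big(\langle\omega\rangle^{-\beta}\big).$$
Let the willingness to pay have survival function $S_k$, let $\xi$ be its standardization, and set $a=\bar m/\bar s$ and $b=1/\bar s$. Assumptions 1–3 then hold with constants depending only on $\beta$.

Let $T_k$ count the prices posted in the interior of the $k$th subinterval. Under $S_0$, some $k$ has $\mathbb E_0T_k\le T/n$. By the chain rule, the Kullback–Leibler divergence between the histories under $S_0$ and $S_k$ is $O(Tn^{-2\beta-1})$.

Choose $n=\lceil C_1T^{1/(2\beta+1)}\rceil$, with $C_1\ge4$ large enough that this divergence is at most $1/8$. Pinsker's inequality gives $\mathbb E_kT_k\le T/n+T/4\le T/2$. Under $S_k$, every price outside the subinterval loses at least $2c_1n^{-\beta}$. Hence $R(T)\ge c_1Tn^{-\beta}\ge c_0T^{(\beta+1)/(2\beta+1)}$.

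**Several products.** Give product 1 the feature $\mathbf e_1$ and the law above. Give the others the feature $\mathbf e_2$ and independent willingness to pay, distributed as under $S_0$ but shifted by $-5$. They sell only at negative prices, so the benchmark is unchanged.

A single-product seller can simulate any $K$-product policy on these instances. It draws the other shocks itself, computes the best utility $u\ge0$ among the other options, and posts $p_1+u/b$. This reproduces the $K$-product choice and earns at least as much. The lower bound therefore holds for every $K$. ∎
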